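# THE COST OF WRITING QUERIES: SHARP RATES FOR SMOOTH CONVEX OPTIMIZATION WITH FREE EXACT REPLIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recent serial finite-bit model, the optimal error of smooth convex minimization in fixed dimension is $\exp[-\Theta(\sqrt n)]$ after $n$ rounds. The known lower bound rests on a rule that every reply must be read in full. We ask what rate is forced by *writing the queries* alone. Replies are exact and free, as are computation, memory and randomness. Each round allows one oracle call and boundedly many bit actions on the query tapes, which have a fixed number of heads and keep their contents between calls. When each coordinate is stored as a binary numerator and denominator, the optimal rate is $\exp[-\Theta(n)]$ for $d=1$, $\exp[-\Theta(n^{2/3})]$ for $d=2$, and $\exp[-\Theta(\sqrt n)]$ for each fixed $d\ge3$. If denominators must be powers of two, the last rate already holds for $d=2$. The lower bounds hold almost surely at every late round, for a random objective whose law does not depend on the algorithm. In particular, for $d\ge3$ the rate of the serial model survives both randomization and the freedom to skip or overwrite replies.

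## 1 INTRODUCTION

An optimizer exchanges digits with its oracle in two directions. Anonymous (2026) charges for both, and proves that $\exp[-\Theta(\sqrt n)]$ is the optimal deterministic rate in fixed dimension. That lower bound counts only incoming digits, which the protocol obliges the algorithm to read. Its hard instance is one-dimensional. Without the obligation, bisection would solve it by inspecting one sign and changing $O(1)$ query digits per step.

We study the outgoing digits. A query remains on its tape after a call, so a long query need not be expensive. The question is how much of it must be *rewritten* before it is useful again. To isolate this cost, we keep the two query encodings of the serial model and make everything else free.

**Contributions.** The dimension and the number of tapes and heads are fixed throughout.

- **A planar algorithm.** Denominators can store the direction of a thin ellipse. Using this, we reach accuracy $\varepsilon$ in the plane with $O(\log^{3/2}(1/\varepsilon))$ actions on the query tapes.
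- **Matching lower bounds.** The exponent $3/2$ is optimal. It becomes $2$ for $d\ge3$, and for $d=2$ with power-of-two denominators.
- **A robust rate for the serial model.** Anonymous (2026, Section 7) leaves open whether the rate survives partial reading of replies or randomization. For $d\ge3$ it survives both. Moreover, one objective is hard for all programs, at all late rounds.

## 2 RELATED WORK

We know of no earlier bounds for convex optimization that charge only for editing a stored query. State changes have been studied as a resource in streaming (Jayaram et al., 2024).

### 2.1 Upper Bounds

In fixed dimension, the rounded ellipsoid method makes $O(\log(1/\varepsilon))$ queries of $O(\log(1/\varepsilon))$ digits each (Grötschel et al., 1988). Anonymous (2026) fits all its arithmetic into the same square-logarithmic budget. We borrow that paper's shallow-cut lemma and doubling epochs. In one dimension, Tsitsiklis & Luo (1987) already obtained logarithmic communication from comparisons. Among our upper bounds, only the planar one is new.

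### 2.2 Lower Bounds

The square-logarithmic bounds of Tsitsiklis & Luo (1987) and Anonymous (2026) require numerical prefixes or whole replies to be paid for. Basu et al. (2025) allow individual bits of a separating normal to be requested, and obtain feasibility bounds that are quadratic in $d$ and logarithmic in the accuracy. Counting calls cannot give more than $O_d(\log(1/\varepsilon))$.

Nested hard instances are classical (Nemirovski & Yudin, 1983). See Braun et al. (2017) for distributional bounds, and Sikorski & Trojan (1990) and Hinder & Jiang (2026) for asymptotic bounds. The idea of confining informative queries near a random subspace, while forcing them to be robustly independent, appears in the memory lower bound of Marsden et al. (2022). Our counting of numbers with few nonzero digits follows the Gilbert–Varshamov argument (Gilbert, 1952). The new difficulty is that the algorithm may choose its fractions after it has learned the subspace.

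## 3 PROBLEM SETUP AND COMPUTATIONAL MODEL

An objective $F:\mathbb R^d\to\mathbb R$ is *admissible* if it is convex, has an $L$-Lipschitz gradient for some $L$, and attains its minimum $F^*$. The algorithm is given no bound on $L$ or on a minimizer. We write $E(c,B)=\{c+By:\|y\|\le1\}$, with Euclidean and operator norms.

### 3.1 Query Records

A *record* stores a point $(N_1/D_1,\dots,N_d/D_d)$ in one of the two formats of Anonymous (2026), recalled in Appendix A. The first lists the binary integers $N_i$ and $D_i\ge1$. The second lists binary fractions, which we regard as pairs $(N_i,2^{b_i})$. Fractions need not be reduced, and leading zeros are allowed.

### 3.2 Resource Accounting

A *writer* has finitely many binary tapes, called *banks*, and finitely many heads. Several heads may share a bank. The initial contents are independent of $F$ and include a valid record. In round $n$ the writer does the following.

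1. It selects a record that begins at the first cell of a bank or under a head. It receives $F(x)$ and $\nabla F(x)$ exactly at the stored point $x$.
2. It performs at most $W$ single-bit writes or one-cell head moves, where $W\ge1$ is fixed.
3. It announces a report $z_n\in\mathbb R^d$.

All decisions are arbitrary measurable functions of past replies and an independent random seed. A writer is *dyadic* if all its query denominators are powers of two.

## 4 MAIN RESULTS

Define the exponent $\gamma$ by the following table.

| Class | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| All writers | $1$ | $2/3$ | $1/2$ |
| Dyadic writers | $1$ | $1/2$ | $1/2$ |

**Theorem 1 (Every-round upper bound).** *For each $d$ and each class, there are $c>0$ and a deterministic writer in that class such that, for every admissible $F$,*
$$F(z_n)-F^*\le\exp(-cn^\gamma)\qquad\text{for all sufficiently large }n.$$

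**Theorem 2 (Every-round lower bound).** *For each $d$ and each class, there is a random admissible $F$ with $1$-Lipschitz gradient that has the following property. For every writer in the class, possibly randomized, almost surely*
$$F(z_n)-F^*\ge\exp(-Cn^\gamma)\qquad\text{for all sufficiently large }n.$$
*The constant $C$ depends only on $d$, $W$ and the numbers of banks and heads.*

Consider now the serial machine of Anonymous (2026), with its query formats, fixed query banks and $2^{12}d$ actions per round. Remove its memory limit and allow random bits. Fix nearest-grid rounding and any way of accessing replies in which the oracle does not write on the query banks. Replies may, for example, be skipped, overwritten or read at no cost.

**Corollary 3 (One objective for all programs).** *For each $d\ge3$ there is one admissible $F$ on which every finite program for this machine satisfies $F(z_n)-F^*\ge\exp(-C\sqrt n)$ for all large $n$, almost surely, with $C$ depending on the program. The same holds for $d=2$ among programs with power-of-two query denominators.*

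*Proof.* A writer can simulate such a program, computing the rounded replies itself. There are countably many programs and finite inputs. By Theorem 2 and Fubini's theorem, almost every $F$ works for all of them. ∎

Theorem 1 of Anonymous (2026) attains $\exp[-\Omega(\sqrt n)]$ with all reading and arithmetic charged. The order in Corollary 3 is therefore sharp whenever complete serial reading remains available.

## 5 UPPER BOUND: STORING A DIRECTION IN THE DENOMINATORS

### 5.1 Algorithm Overview

Epoch $m=1,2,4,\dots$ makes $O(m)$ ellipsoid cuts and, once $m$ is large, reaches gap $O(4^{-m})$. A query only has to be near the current center, measured in the norm of the current ellipsoid. Rewriting every query costs $O(m^2)$ per epoch. In the plane we instead work in blocks.

> **Algorithm 1: planar epoch $m$.** Start from $E(0,2^mI)$ and put $K=\lceil\sqrt m\rceil$. Make $24m$ cuts, in blocks of at most $K$.
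>
> 1. At the start of a block, write fresh records adapted to the current ellipse. *Cost $O(m)$.*
> 2. For each cut, edit three windows of numerator digits to obtain a nearly central query. *Cost $O(K)$.*
> 3. After the last block, publish the best query of the epoch.

### 5.2 Short Edits and the Epoch Cost

The queries of a block have the form
$$x(i,j)=\left(\frac{P_1+2^pi}{D_1},\ \frac{P_2+\sigma2^pi+2^qj}{D_2}\right),\qquad \sigma=\pm1. \tag{1}$$
Changing $i$ moves the query along a line of slope $\sigma D_1/D_2$. This slope can match the ellipse to any precision, although $i$ is short. During $K$ cuts the ellipse is distorted by only $2^{O(K)}$, so $O(K)$-digit integers $i,j$ suffice. The epoch costs $O\big((m/K)(m+K^2)\big)=O(m^{3/2})$. Appendix B gives the details, including the treatment of carries.

## 6 LOWER BOUND: RANDOM THIN ELLIPSOIDS

### 6.1 Construction Overview

We draw nested ellipsoids $E_0\supset E_1\supset\cdots$ at random. The objective reveals nothing about $E_{j+1}$ until a query enters $E_j$. A *phase* flattens a ball along random directions, to axes proportional to $1,2^{-K},2^{-2K}$, omitting the last in the plane. It then shrinks this shape $K$ times around random centers. We show that a writer usually needs $\Omega(K)$ rounds for every constant number of these steps, unless its denominators suit the shape.

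### 6.2 Why the Dimension Matters

Near a generic point, short edits can barely change the leading digits of a denominator. Apart from digit shifts, they displace the point by $(\kappa_ie_i)_i$, up to a common scale. Here $\kappa_i$ is determined by the denominator and each $e_i$ lies in a small set. Thus the writer effectively chooses a diagonal scaling of space.

In three dimensions, the shape specifies a line inside a plane. This configuration has three parameters, and diagonal scalings control only two. The remaining parameter is random and defeats every scaling simultaneously.

In two dimensions, the shape has one parameter, which a scaling can match. However, at depth $m$ a new scaling costs $\Omega(m)$. A phase therefore costs $\Omega(\min\{K^2,m\})$ on average, and we take $K=\sqrt m$. A dyadic writer has no such choice of scaling.

Digit shifts contribute one more real parameter per coordinate, so counting parameters is not enough. We show that the extra positions they reach are too sparse to follow the random centers. The full proof is in Appendix C.

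## 7 DISCUSSION AND LIMITATIONS

From dimension three on, writing queries is by itself as expensive, in order, as the whole optimization. The planar case shows that such statements depend on the encoding, and our theorems concern the two encodings above.

Theorem 1 does not charge for reading or arithmetic. For a fully charged machine with skippable replies and general denominators, we therefore only place the planar exponent between $1/2$ and $2/3$. We have not optimized the constants or their dependence on dimension.

## A ENCODING AND MACHINE CONVENTIONS

In the numerator–denominator format, an $\ell$-digit magnitude is preceded by $1^\ell0$, and numerators carry a sign bit. In the binary-fraction format, a coordinate consists of a tag, a sign bit, integer digits, a radix marker, fractional digits and an end marker. There the digits are the tokens $00$ and $01$, and markers are four-bit words beginning with $1$. Both formats use fixed-length delimiters around and between coordinates.

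A few writes can change how an entire record is parsed. The next lemma controls this effect.

The *weight* $\operatorname{wt}(a)$ of a dyadic rational is the least number of terms $\pm2^e$, $e\in\mathbb Z$, with sum $a$. Two integers $M,M'$ are *$k$-close* if
$$M'=\pm2^sM+a,\qquad s\in\mathbb Z,\quad|s|\le k,\quad \operatorname{wt}(a)\le k.$$
This relation is symmetric. Two fractions or records are $k$-close if all their corresponding integers are.

**Lemma 4 (Locality).** *There is an integer $H$, depending only on $d$, $W$ and the numbers of banks and heads, such that the records queried in any $n$ consecutive rounds split into at most $H$ classes of pairwise $Hn$-close records.*

*Proof.* Fix a bank and a format. Call a set of cells *clustered* if it is covered by $O(1)$ intervals of length $O(n)$. The cells visited by heads are clustered, and so are the starting cells of the records.

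We show, from left to right, that the positions taken by each field boundary are clustered. A boundary arises from earlier ones in one of three ways:

- by adding a constant;
- by adding the length of a unary prefix, which is a difference of earlier boundaries;
- by searching rightward for the first $0$, or for the first $1$ at an even offset.

The first two operations preserve clustering. For the third, let $J$ be a union of $O(1)$ intervals of length $O(n)$ covering the visited cells and all starting positions of the search. The $O(1)$ gaps of $J$ have constant contents. A search that stops in a gap has entered it from the left. It therefore stops at one of at most two cells determined by that gap, one for each parity. This completes the induction.

Classify records by bank, by format, and by the covering interval and parity of every boundary. Within a class, corresponding fields have endpoints within $O(n)$ cells and differ in $O(n)$ common cells. The place values of the common digits of an integer all change by one factor $2^s$ with $|s|=O(n)$. The implicit denominators of binary fractions also change by such a factor. Hence the records are $O(n)$-close. ∎

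The lower bound uses the tapes only through the following consequence:
$$\text{if }H+1\text{ records queried in rounds }n,\dots,n'\text{ are pairwise not }k\text{-close, then }n'-n\ge k/H-1. \tag{2}$$
In particular, Theorem 2 also holds if the integers are kept in a fixed number of registers and each round may flip $W$ digits at arbitrary positions.

## B PROOF OF THE UPPER BOUND

### B.1 Accuracy of an Epoch

For $d\ge2$ we use Lemma 5 of Anonymous (2026). For each unit vector $e$, it provides $v$ and $M$ with $\|v\|=1/(d+1)$, all singular values of $M$ in $[2/3,2]$, and
$$\Big\{y:\|y\|\le1,\ e^Ty\le\tfrac1{32(d+1)}\Big\}\subseteq E(v,M),\qquad \log\det M\le-\tfrac3{8(d+1)}.$$

Epoch $m$ starts from $E(0,2^mI)$ and makes $4d(d+1)m$ cuts. In state $(c,B)$, query any $x$ with
$$\|B^{-1}(x-c)\|\le\frac1{32(d+1)}. \tag{3}$$
If $\nabla F(x)=0$, end the epoch. Otherwise take $e$ in the direction of $B^T\nabla F(x)$ and pass to $(c+Bv,BM)$. By (3) and convexity, every point that is discarded has value greater than $F(x)$. Throughout the epoch, $\|c\|$, $\|B\|$ and $\|B^{-1}\|$ are at most $2^{O_d(m)}$.

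For large $m$, the initial ball contains the ball of radius $2^{-m}$ around a fixed minimizer. The cuts multiply the volume by at most $e^{-3dm/2}<2^{-2dm}$, so some point of the small ball is discarded. The best query therefore has gap at most $(L/2)4^{-m}$.

### B.2 A Planar Grid with Cheap Records

**Lemma 5 (Adapted grid).** *Let $d=2$ and $1\le K\le m$. Suppose that $\|c\|$, $\|B\|$ and $\|B^{-1}\|$ are at most $2^{O(m)}$. After $O(m)$ preparatory actions on a fixed number of banks, a writer can repeatedly do the following at cost $O(K)$: given $c'\in E(c,2^KB)$, query a point $x$ with $\|B^{-1}(x-c')\|\le2^{-K-7}$.*

*Proof.* **1. The grid.** Multiplying $B$ on the right by an orthogonal matrix, assume that
$$B=\begin{pmatrix}a&0\\b&f\end{pmatrix},\qquad a,f>0.$$
Choose $\tilde b=b\pm f$ with $|\tilde b|\ge f$. Choose an integer $s\ge0$ with $\tilde f=2^{-s}|\tilde b|\in(f/2,f]$. Let $\tilde B$ be $B$ with $b,f$ replaced by $\tilde b,\tilde f$. Then $B^{-1}\tilde B$ has rows $(1,0)$ and $(\pm1,\tilde f/f)$, so this matrix and its inverse have norm at most $3$.

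Put $h=2^{-K-10}$ and $w=2K+12$. In the norm $\|B^{-1}\cdot\|$, every $c'\in E(c,2^KB)$ is within $3h<2^{-K-8}$ of a point $c+h\tilde B(i,j)^T$ with integers $|i|,|j|\le2^w$.

**2. The fractions.** Let $p$ be a large constant multiple of $m$, and put $q=p-s\ge0$ and $\sigma=\operatorname{sgn}\tilde b$. Round $2^p/(ha)$ and $2^p/(h|\tilde b|)$ to integers $D_1$ and $D_2$. Round $c_lD_l$ to an integer $P_l$. Then the point (1) differs from $c+h\tilde B(i,j)^T$ by at most $2^{O(m)-p}\le2^{-K-8}$ in the same norm. All the integers have $O(m)$ digits.

**3. Carries.** Fix the sign of the second numerator. Its magnitude is $N=P+2^pi'+2^qj'$, with $P$ fixed and $|i'|,|j'|\le2^w$. Consider its digits outside the windows $[q,q+w)$ and $[p,p+w)$.

- The digits below $q$ are fixed.
- The digits between the windows are determined by $\lfloor(P+2^qj')/2^{q+w}\rfloor$, which takes at most three values.
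- The digits above the windows are determined by $\lfloor N/2^{p+w}\rfloor$, which takes at most five values.

Including the sign, there are at most $30$ patterns. The same bound holds for the first numerator outside $[p,p+w)$.

Prepare one bank for each pair of patterns, with fixed field widths, and place a head at each of its three windows. To query $x(i,j)$, fill the windows of the appropriate bank and return its heads. ∎

### B.3 Proof of Theorem 1

While editing, the writer queries an untouched initial record and repeats its last published report.

For $d=2$, consider a block that starts at $(c,B)$. Each state $(c',B')$ in the block satisfies $c'\in E(c,2^KB)$ and $\|B'^{-1}B\|\le2^K$. Lemma 5 thus gives $\|B'^{-1}(x-c')\|\le2^{-7}<1/96$, which is (3). The epoch takes $O(m^{3/2})$ rounds.

For a dyadic writer with $d\ge2$, round each center to $O_d(m)$ binary digits and rewrite the record. The epoch takes $O_d(m^2)$ rounds. This also covers general writers for $d\ge3$.

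For $d=1$, prepare a binary fraction with $m$ integer and $m$ fractional digits, and bisect $[-2^m,2^m]$. The derivative at zero fixes the sign. Each later step sets the next digit to $1$ and resets it if the derivative shows an overshoot. This takes $O(m)$ rounds, and for large $m$ it ends within $2^{-m}$ of a minimizer.

In every case, epoch $2m$ ends by round $O_d(m^{1/\gamma})$. For large $m$, the report during that epoch has gap at most $(L/2)4^{-m}$. The theorem follows. ∎

## C PROOF OF THE LOWER BOUND

### C.1 Overview and Proof Dependencies

Lemma 6 turns nested ellipsoids into an objective. Lemmas 7 and 8 describe the effect of short edits on a fraction. Lemmas 9–11 show that such edits rarely keep up with the ellipsoids. Lemmas 12 and 13 convert this into time.

An objective may ignore coordinates, and (2) remains true for records restricted to their first coordinates. It therefore suffices to treat four cases: $d=1$; dyadic writers in $d=2$; all writers in $d=2$; and all writers in $d=3$. Our estimates are uniform in the seed, so we fix it.

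### C.2 From Nested Ellipsoids to One Smooth Function

**Lemma 6 (Realization).** *Let $E_j=E(c_j,B_j)$ be ellipsoids with $B_0=I/2$ and $E_{j+1}\subseteq E(c_j,B_j/2)$. Put $v_j=\operatorname{vol}E_j/\operatorname{vol}E_0$. There is an admissible $F$ with $1$-Lipschitz gradient such that, outside $E_j$, it depends only on $(c_i,B_i)_{i\le j}$ and satisfies $F-F^*\ge v_j^6/600$.*

*Proof.* **1. Quadratics.** Let $q_j(x)=\|B_j^{-1}(x-c_j)\|^2$ and $\chi_j=\|B_{j+1}^{-1}B_j\|$. All singular values of $B_{j+1}^{-1}B_j$ are at least $2$, so $2\le\chi_j\le v_j/v_{j+1}$. Starting from $s_0=1/200$ and $h_0=0$, define
$$s_{j+1}=\frac{s_j}{9\chi_j^2},\qquad h_{j+1}=h_j+\frac{s_j}2,\qquad f_j=h_j+s_jq_j.$$
Then $s_j\ge s_0v_j^6$, and $s_j\|B_j^{-1}\|^2$ decreases from $1/50$.

Since $\sqrt{q_{j+1}}\le\chi_j(\sqrt{q_j}+1/2)$, we have $f_j-f_{j+1}\ge s_j/4$ wherever $q_j\ge1$. On $E_{j+1}$ we have $q_j\le1/4$, and hence $f_j-f_{j+1}\le-s_j/4$.

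**2. Gluing.** We use a standard smoothed maximum. Let $\phi(t)$ equal $0$ for $t\le-1/8$, equal $2(t+1/8)^2$ for $|t|\le1/8$, and equal $t$ for $t\ge1/8$. Put
$$G_j=f_{j+1}+s_j\,\phi\big((f_j-f_{j+1})/s_j\big).$$
This is a convex, coordinatewise nondecreasing function of $(f_j,f_{j+1})$, so it is convex. It equals $f_j$ near $\partial E_j$ and $f_{j+1}$ near $E_{j+1}$.

On $E_j$ we have $\|\nabla f_j\|\le2s_j\|B_j^{-1}\|$ and $\|\nabla f_{j+1}\|\le s_j\|B_j^{-1}\|/3$. As $\phi'$ is $4$-Lipschitz, $\nabla G_j$ has Lipschitz constant at most $(2+36)s_j\|B_j^{-1}\|^2<1$ there.

Let $F_J$ equal $f_0$ outside $E_0$, $G_j$ on $E_j\setminus E_{j+1}$ for $j<J$, and $f_J$ on $E_J$. The pieces agree near their boundaries, so $F_J$ and $\|x\|^2/2-F_J$ are convex. Both properties pass to the pointwise limit $F$, which is therefore convex with $1$-Lipschitz gradient. It equals $F_j$ outside $E_j$, and takes the value $h_\infty=\lim h_j$ at the common point of the ellipsoids.

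**3. The gap.** Let $i\le j$ be the first index with $x\notin E_i$. Then $F(x)\ge f_i(x)\ge h_i+s_i$. Since $s_{l+1}\le s_l/36$, we also have $h_\infty\le h_i+2s_i/3$. Thus $F^*=h_\infty$ and $F(x)-F^*\ge s_j/3$. ∎

### C.3 The Random Ellipsoids

Start from $c_0=(1,\dots,1)$ and $B_0=I/2$. A *random contraction* of ratio $\lambda\le1/4$ replaces $(c,B)$ by $(c+B\xi,\lambda B)$, where $\xi$ is uniform in the ball of radius $1/4$ about zero. All random choices are independent.

The construction has epochs $m=4,16,64,\dots$. Set $K=\sqrt m$ in the case of all planar writers, and $K=m$ in the other cases. Put $\theta=2^{-K}$. An epoch opens with a random contraction of ratio $2^{-6m}$. From now on, $c$ denotes the center of the resulting ball. The epoch continues with $m/K$ phases, each of three steps.

1. **Flatten.** Keeping the center, replace the current factor $\rho_0I$ by $(\rho_0/8)V\Theta$, where
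$$V=\begin{pmatrix}1&0&0\\\alpha&1&0\\\beta&\zeta&1\end{pmatrix},\qquad\Theta=\operatorname{diag}(1,\theta,\theta^2),$$
and $\alpha,\beta,\zeta$ are uniform in $[1/2,1]$. For $d<3$, use the upper left $d\times d$ blocks.
2. **Contract.** Make $K$ random contractions of ratio $1/4$.
3. **Return to a ball.** Keeping the center, replace the current factor $\rho V\Theta$ by $(\rho\theta^2/8)I$.

Since $\|V\|,\|V^{-1}\|\le4$, Lemma 6 applies and defines $F$. Through the end of epoch $m$ we have $v_j\ge2^{-O(m)}$.

The *levels* of a phase are the $K+1$ ellipsoids produced in its first two steps. Each lies within $2^{-6m}$ of $c$ and has factor $\rho V\Theta$ for a power of two $\rho\le2^{-6m}$.

The point $c\in[1/2,3/2]^d$ is the sum of the very first random displacement and an independent vector. Each of its coordinates therefore has a density bounded by an absolute constant.

Let $\mathcal G_j$ be the $\sigma$-field generated by $(c_i,B_i)_{i\le j}$. Let $\tau_j$ be the first round whose query lies in $E_j$, and let $\omega_j$ be that record if $\tau_j<\infty$. The times $\tau_j$ are nondecreasing. Before the reply in round $\tau_j$, the run on $F$ coincides with the run on $F_j$. Hence
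$$\tau_j,\ \omega_j,\text{ and the reports of rounds before }\tau_j\text{ are }\mathcal G_j\text{-measurable.} \tag{4}$$

### C.4 Short Edits of a Fraction

In this subsection $K$ is any large integer and $\theta=2^{-K}$. For a small absolute constant $\delta>0$, put
$$k=\lfloor\delta K\rfloor,\qquad Q=(20/\delta)^{4\delta K}.$$
We write $O^*(t)$ for a quantity of modulus at most $Q^Ct$, where $C$ is absolute and independent of $\delta$. Only finitely many such exponents occur. We fix $\delta$ so small that $Q^C\le\theta^{-1/8}$ for all of them.

Let $S$ be the set of sums of at most $4k$ terms $\pm2^e$ with $|e|\le6K$. For large $K$,
$$|S|\le\binom{24K+2+4k}{4k}\le Q,\qquad 2^{4k}\le Q.$$

Every $a$ with $\operatorname{wt}(a)\le4k$ and $|a|\le2^K$ has a *truncation* $[a]\in S$ with $|a-[a]|\le\theta^6$. Indeed, a shortest representation has distinct exponents, so its largest exponent is at most $K+4k$. Now drop the terms with exponent below $-6K$.

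Call $c\in[1/2,3/2]$ *$K$-generic* if
$$|a-cb|\ge Q^{-3}\max\{|a|,|b|\}\qquad\text{whenever }\operatorname{wt}(a),\operatorname{wt}(b)\le4k. \tag{5}$$
A vector is $K$-generic if its coordinates are. Up to a factor $2$, inequality (5) persists for all numbers within $9\theta^6$ of $c$.

**Lemma 7 (Generic centers).** *The numbers in $[1/2,3/2]$ that are not $K$-generic have measure $O(1/Q)$.*

*Proof.* Scale a violating pair by a power of two so that its larger modulus is in $[1,2)$. Then $|[a]-c[b]|\le3Q^{-3}$, which forces $|[b]|\ge1/2$. So $c$ lies in one of $Q^2$ intervals of length $12Q^{-3}$. ∎

Given the center $c$, call a number *$l$-simple* if it is the value of a formula in $+,-,\times,\div$ with at most $l$ leaves, each an element of $S$ or a coordinate of $c$. *Simple* means $10^4$-simple. There are $O^*(1)$ simple numbers.

Let $U=\{\pm2^s:s\in\mathbb Z\}$. The *mantissa* $\operatorname{man}(D)$ of $D\ne0$ is the unique element of $DU\cap[1,2)$.

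**Lemma 8 (Nearby fractions).** *Let the scalar $c$ be $K$-generic, let $x=N/D$ satisfy $|x-c|\le\theta^6$, and let $\rho\le\theta^6$ be a power of two. Call $x'=N'/D'$ a neighbor if $(N',D')$ is $k$-close to $(N,D)$ and $|x'-x|\le8\rho$.*

*(a) The mantissas $\operatorname{man}(D')$ of all neighbors lie in $O(K)$ intervals of length $\theta^5$.*

*(b) There are $t\in\mathbb R$, $\kappa\in\{1,1/\operatorname{man}(D)\}$ and a ratio $\mu$ of two affine functions such that every neighbor satisfies*
$$\left|\frac{x'-x}\rho-t\mu(u)-\kappa e\right|\le\theta^5$$
*for some $u\in U$ and $e\in\mathbb R$, with both $\mu(u)$ and $e$ being $20$-simple.*

*Proof.* Scale $(N,D)$ by a power of two so that $D\in[1,2)$. Up to a common factor in $U$, a neighbor has the form
$$(uN+a,\ D+b),\qquad u=\pm2^s,\quad|s|\le2k,\quad\operatorname{wt}(a),\operatorname{wt}(b)\le k.$$
Fix one such representation for each neighbor.

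**1. Sizes.** We have $a-x'b=x'D-uN=O^*(1)$, so (5) gives $a,b=O^*(1)$. Next,
$$a-x\,ub=(x'-ux)(D+b).$$
Applying (5) to $(a,ub)$ gives $b=O^*(|D+b|)$. Since $1\le D\le|D+b|+|b|$, it follows that $1/(D+b)=O^*(1)$. Finally,
$$(x'-x)(D+b)=(u-1)N+a-xb, \tag{6}$$
and the left side is $O^*(\rho)$.

**2. Proof of (a).** Subtract (6) for two neighbors with the same $u$. By (5), their values of $b$ differ by $O^*(\rho)$. Thus $u$ determines $D+b$ up to relative error $O^*(\theta^6)$. There are $O(K)$ values of $u$, and each gives at most two intervals of mantissas.

**3. Proof of (b) when every neighbor has $u=1$.** By (6) and (5), $a,b=O^*(\rho)$. Therefore
$$\frac{x'-x}\rho=\frac{[a/\rho]-c[b/\rho]}D+O^*(\theta^6).$$
Take $t=0$, $\mu=0$ and $\kappa=1/D$.

**4. Proof of (b) otherwise.** Fix a neighbor $(u_0,a_0,b_0)$ with $u_0\ne1$. Put $g=u_0-1$, so that $|g|\ge1/2$. By (6),
$$t:=\frac{N+(a_0-xb_0)/g}\rho=O^*(1).$$
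For an arbitrary neighbor, the numbers
$$a'=ga-(u-1)a_0,\qquad b'=gb-(u-1)b_0$$
have weight at most $4k$. Equation (6) becomes
$$(x'-x)(D+b)=(u-1)\rho t+(a'-xb')/g.$$
Hence (5) gives $a',b'=O^*(\rho)$.

The definition of $t$ and the identity $N=xD$ give $D=(b_0-a_0/x)/g+O^*(\rho)$. Also $b=((u-1)b_0+b')/g$. Adding these,
$$D+b=\Delta(u)+O^*(\theta^6),\qquad\Delta(u):=\frac{u[b_0]-[a_0]/c}g.$$
By Step 1, $\Delta(u)\ne0$ and $1/\Delta(u)=O^*(1)$. We conclude that
$$\frac{x'-x}\rho=t\,\frac{u-1}{\Delta(u)}+\frac{[a'/\rho]-c[b'/\rho]}{g\,\Delta(u)}+O^*(\theta^6).$$
Take $\kappa=1$ and $\mu(u)=(u-1)/\Delta(u)$. ∎

### C.5 Scalings That Do Not Fit the Ellipsoid

Let $d\in\{2,3\}$ and fix a phase. Write $\circ$ for the coordinatewise product. For $\kappa\in[1/2,1]^d$, define the finite set
$$Y(\kappa)=\{y:\ \|y\|\le9,\ V\Theta y=\kappa\circ e\text{ for some }e\text{ with simple coordinates}\}.$$
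Call $\kappa$ *blocked* if $|y_1y_2'-y_2y_1'|\le\theta^{1/4}$ for all $y,y'\in Y(\kappa)$. The *scalings* of a record are the vectors $\kappa$ with $\kappa_i\in\{1,1/\operatorname{man}(D_i)\}$. A record is *blocked* if all its scalings are.

**Lemma 9 (Blocking).** *Condition on the construction before $V$ is drawn. For large $K$, each of the following holds with probability at least $1-\theta^{1/4}$.*

*(a) For $d=2$, all $\kappa$ in a prescribed square of side $\theta$ are blocked.*

*(b) For $d=3$, all $\kappa\in[1/2,1]^3$ are blocked.*

*Proof.* Suppose that $y,y'\in Y(\kappa)$ and that $A=y_1y_2'-y_2y_1'$ has $|A|>\theta^{1/4}$. After swapping the vectors if necessary, $|y_1|\ge\theta^{1/4}/18$. Write $w=V\Theta y=\kappa\circ e$ and $w'=V\Theta y'=\kappa\circ e'$.

(a) Here $w_2/w_1=\alpha+\theta y_2/y_1$. Hence
$$\alpha=\frac{\kappa_2}{\kappa_1}\cdot\frac{e_2}{e_1}+O(\theta^{3/4}).$$
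In particular $e_2/e_1=O(1)$, so the relation survives replacing $\kappa$ by a fixed point of the square. It confines $\alpha$ to $O^*(1)$ predetermined intervals of length $O(\theta^{3/4})$.

(b) Here
$$w=y_1(1,\alpha,\beta)+O(\theta),\qquad w\times w'=\theta A\,(\alpha\zeta-\beta,\,-\zeta,\,1)+O(\theta^2).$$
On the other hand, $w_i(w\times w')_i=\kappa_1\kappa_2\kappa_3\,e_i(e\times e')_i$ for each $i$. Dividing the identity for $i=2$ by that for $i=3$ eliminates $\kappa$. Since $|y_1A|\ge\theta^{1/2}/18$, the divisor is nonzero and
$$\frac{e_2(e\times e')_2}{e_3(e\times e')_3}=-\frac{\alpha\zeta}\beta+O(\theta^{1/2}).$$
The left side takes $O^*(1)$ values, all determined by $c$. Given $\beta$ and $\zeta$, this confines $\alpha$ to a set of measure $O^*(\theta^{1/2})\le\theta^{1/4}$. ∎

### C.6 A Blocked Record Is Soon Left Behind

To handle the term $t\mu(u)$, we need a uniform covering bound. It is an elementary quantitative instance of the sparseness of sets built from powers of two (compare van den Dries, 1985).

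**Lemma 10 (Lacunary sets).** *Let $T$ and $T'$ be sets of the form $a_1U+\dots+a_8U$, with arbitrary real coefficients. For $r\ge1$, the quotients $t/t'\in[-3,3]$ with $t\in T$ and $0\ne t'\in T'$ are covered by $O(r^{17})$ intervals of length $4^{-r}$. The implied constant is absolute.*

*Proof.* We first show by induction on $l$ that $(a_1U+\dots+a_lU)\cap[-2,2]$ is covered by $O_l(r^l)$ such intervals. The case $l=0$ is trivial.

Each set $a_iU\cap[-4,4]$ is covered by $O_l(r)$ intervals of length $4^{-r}/l$. This handles the sums whose terms all have modulus at most $4$.

In any other sum in $[-2,2]$, the largest term $a_iu_i$ has modulus $M>4$. Some other term $a_ju_j$ then has modulus in $[M/(2l),M]$. For this pair of indices, $\nu=u_j/u_i$ has $O_l(1)$ possible values. For each value the two terms merge into $(a_i+\nu a_j)u_i$, and the induction hypothesis applies.

Both $T$ and $T'$ are invariant under multiplication by powers of two. A quotient of modulus in $[4^{-r},3]$ can thus be written as $2^st/t'$ with $|t|,|t'|\in[1,2)$ and $2^s\le6$, and there are $O(r)$ choices of $s$. These maps are uniformly Lipschitz, which gives $O(r\cdot r^8\cdot r^8)$ intervals. Two more cover the smaller quotients. ∎

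**Lemma 11 (Escape).** *Let $E_j$ and $E_{j+r}$ be levels of one phase, with $K$ large in terms of $r$. Condition on $\mathcal G_j$. Suppose that $c$ is $K$-generic, and let $\omega$ be a fixed blocked record with point $x\in E_j$. The probability that $E_{j+r}$ contains the point of some record $k$-close to $\omega$ is $O(r^{17}4^{-r})$.*

*Proof.* Consider all records that are $k$-close to $\omega$ and whose points $x'$ lie in $E_j$. Write $B_j=\rho V\Theta$ and $y=B_j^{-1}(x'-x)$. Then $\|y\|\le2$ and $\|x'-x\|\le8\rho$. Applying Lemma 8(b) in each coordinate gives
$$V\Theta y=t\circ\mu+\kappa\circ e+O(\theta^5),\qquad\mu=(\mu_i(u_i))_{i\le d}.$$
The vectors $t,\kappa$ and the functions $\mu_i$ are common to all these records, and $\kappa$ is blocked.

**1. A functional that is small on $Y(\kappa)$.** Project $Y(\kappa)$ to its first two coordinates and take a longest projection, of length $R$. Let $\ell$ be a unit linear functional of these two coordinates that vanishes on it. On $Y(\kappa)$,
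$$|\ell|\le\min\{R,\theta^{1/4}/R\}\le\theta^{1/8}.$$

**2. Eliminating $t$.** Only finitely many vectors $\mu$ occur. Let their span have dimension $p\le d$. Choose $p$ records, with data $(y^l,\mu^l,e^l)$, whose vectors $\mu^l$ span a parallelepiped of maximal volume. Every $\mu$ that occurs is then $\sum_lg_l\mu^l$ with $|g_l|\le1$.

By Cramer's rule each $g_l$ is $720$-simple, so $e-\sum_lg_le^l$ has simple coordinates. Moreover,
$$V\Theta\Big(y-\sum_lg_ly^l\Big)=\kappa\circ\Big(e-\sum_lg_le^l\Big)+O(\theta^5).$$
The vector $y-\sum_lg_ly^l$ has norm at most $8$, and $\|(V\Theta)^{-1}\|\le4\theta^{-2}$. This vector is therefore within $O(\theta^3)$ of $Y(\kappa)$. Step 1 yields
$$\ell(y)=\sum_lg_l\,\ell(y^l)+O(\theta^{1/8}).$$

**3. Covering.** The sum on the right lies in $[-3,3]$ and is a fixed linear function of $\mu$. It is thus a ratio of two fixed polynomials of degree at most one in each $u_i$. Each polynomial has at most eight monomials, and each monomial takes values in $U$. By Lemma 10, for large $K$ all the values $\ell(y)$ lie in $O(r^{17})$ intervals of length $O(4^{-r})$.

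**4. The random center.** If $E_{j+r}$ contains one of the points $x'$, then $\ell(B_j^{-1}(c_{j+r}-x))$ is within $4^{-r}$ of these intervals. This random variable is $\ell(\xi)$ plus an independent term, where $\xi$ belongs to the next contraction. Its density is bounded by an absolute constant, which proves the lemma. ∎

### C.7 The Time Lower Bound

From now on, constants may depend on $H$.

**Lemma 12 (Cost of a phase).** *Let $d\in\{2,3\}$, and let a phase have levels $E_j,\dots,E_{j+K}$. With probability $1-e^{-\Omega(K)}$, the following implication holds: if $\tau_{j+K}<\infty$ and $\omega_j,\dots,\omega_{j+K}$ are all blocked, then $\tau_{j+K}-\tau_j=\Omega(K^2)$.*

*Proof.* By Lemma 7 and the density bound in Appendix C.3, $c$ is $K$-generic with probability $1-e^{-\Omega(K)}$. Fix $r$ so that the bound in Lemma 11 is at most $1/(2H)$. Divide the contractions into $\lfloor K/(Hr)\rfloor$ consecutive groups of $Hr$. In a group that starts at index $i$, sample the indices $i,i+r,\dots,i+Hr$.

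Call a group *bad* if $c$ is $K$-generic and some sampled index $p<i+Hr$ has the following properties: $\tau_p<\infty$, the record $\omega_p$ is blocked, and $E_{p+r}$ contains the point of a record $k$-close to $\omega_p$.

This event is $\mathcal G_{i+Hr}$-measurable. By (4) and Lemma 11, its conditional probability given $\mathcal G_i$ is at most $1/2$. By Azuma's inequality, at least a quarter of the groups are not bad, except with probability $e^{-\Omega(K)}$.

Assume that $c$ is $K$-generic and that the hypothesis of the implication holds. In a group that is not bad, nesting shows that the $H+1$ sampled records are pairwise not $k$-close. By (2), $\tau_{i+Hr}-\tau_i\ge k/H-1$. Summing over $\Omega(K)$ such groups proves the claim. ∎

Let $T_m$ be the hitting time of the last ellipsoid of epoch $m$.

**Lemma 13 (Cost of an epoch).** *There is $c_1>0$ such that $T_m>c_1m^{1/\gamma}$ with probability $1-e^{-\Omega(\sqrt m)}$.*

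*Proof.* In each case we exclude an event of the stated probability. Outside it, we may assume $T_m<\infty$.

**Dimension one.** By (4), the conditional probability that the point of $\omega_p$ survives the next two contractions is at most $1/4$. Azuma's inequality gives $\Omega(m)$ strict increases of the hitting times.

**Dimension three.** There is one phase, with $K=m$. By Lemma 9(b), every record is blocked. Lemma 12 gives $T_m=\Omega(m^2)$.

**Dimension two, dyadic writers.** Again $K=m$, and the only scaling is $(1,1)$. Apply Lemmas 9(a) and 12.

**Dimension two, all writers.** There are $\sqrt m$ phases, with $K=\sqrt m$. The *records of a phase* are the $\omega_p$ at its levels. Call such a record *old* if it is $\lfloor\delta m\rfloor$-close to a record of an earlier phase of the same epoch. Otherwise call it *new*.

By Lemma 7, $c$ is $m$-generic with probability $1-e^{-\Omega(m)}$. On this event, apply Lemma 8(a) with $m$ in place of $K$ and with $\rho=2^{-6m}$. There are $O(m)$ earlier records. The mantissas of all possible old records therefore lie in $O(m^2)$ intervals of length $2^{-5m}$, and their scalings lie in $O(m^4)$ squares of side $\theta$.

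By (4), these squares are determined before the matrix $V$ of the phase is drawn. By Lemma 9(a) and a union bound over squares and phases, all old records are blocked in their phases, except with probability $e^{-\Omega(\sqrt m)}$. Apply Lemma 12 to every phase. Each phase then either lasts $\Omega(m)$ rounds or contains a new record.

If at least half of the phases are of the first kind, then $T_m=\Omega(m^{3/2})$. Otherwise choose one new record from each of at least $\sqrt m/2$ phases. These records are pairwise not $\lfloor\delta m\rfloor$-close. By (2), any $H+1$ consecutive ones span $\Omega(m)$ rounds, and again $T_m=\Omega(m^{3/2})$. ∎

### C.8 Proof of Theorem 2

Put $n_m=\lfloor c_1m^{1/\gamma}\rfloor$, and let $E_j$ be the last ellipsoid of epoch $m$. By (4), the event $T_m>n_m$ belongs to $\mathcal G_j$, and on it $z_1,\dots,z_{n_m}$ are determined by $\mathcal G_j$.

The ellipsoid $E_{j+1}$ opens epoch $4m$ with a random contraction of ratio $2^{-24m}$. The conditional probability that it contains one of these reports is at most $n_m(4\cdot2^{-24m})^d$.

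These probabilities are summable over the epochs, as are the failure probabilities in Lemma 13. By the Borel–Cantelli lemma, almost surely, for all large $m$ the reports through round $n_m$ lie outside $E_{j+1}$. Lemma 6 then gives
$$F(z_n)-F^*\ge v_{j+1}^6/600\ge2^{-O(m)}\qquad(n\le n_m).$$

Given a large $n$, take the first epoch with $n_m\ge n$. Then $m=O(n^\gamma)$, and so $F(z_n)-F^*\ge\exp(-Cn^\gamma)$. The constant does not depend on the seed, so Fubini's theorem extends the conclusion to randomized writers. The law of $F$ was defined without reference to the writer. ∎
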